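\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\DeclareMathAlphabet{\mathcal}{OMS}{cmsy}{m}{n}
\allowdisplaybreaks[2]

\title{Annealed Free Energy and Belief Propagation via H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
Mori expressed the annealed free energy of a random regular factor graph ensemble as the largest Bethe value of a fixed point of belief propagation.
This paper gives a short proof of his formula.
Up to a polynomial factor, the expected partition function is a power of the maximum of one polynomial on an $\ell^p$ ball, and belief propagation is the equality case of H\"older's inequality on that ball.
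No factor-types, Lagrange multipliers or boundary analysis are needed.
The proof covers all degrees, all finite alphabets and all nonzero nonnegative factors, the limit being taken over the sizes at which the expected partition function is positive.
The formulas for Poisson ensembles and for irregular ensembles with finitely many degrees are proved in an appendix.
\end{abstract}

\section{Introduction}
Sparse random factor graphs model diluted spin systems in statistical physics, low-density parity-check (LDPC) codes in information theory, and random constraint satisfaction problems in computer science~\cite{MM}.
In each of these fields, the first quantity to be computed is usually the \textit{annealed free energy}, the exponent of the expected partition function.
It bounds the quenched free energy, and it is the input of the replica method.

Fixed points of belief propagation (BP) correspond to stationary points of the Bethe free energy~\cite{YFW}, which Vontobel related to counting in graph covers~\cite{Vontobel}.
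Building on these results, Mori expressed the annealed free energy of a regular ensemble as a maximum over BP fixed points~\cite[Theorem~2]{Mori}.
He classifies assignments by a variable-type and a factor-type, obtains a constrained maximization of a difference of entropies, differentiates its Lagrangian, and substitutes the stationary point back.
To be complete, this route needs two more arguments.
Maximizers on the boundary, where the entropies are not differentiable, must be treated, and a maximizer must be approximated by integer types which satisfy the constraints exactly.
Dembo, Montanari, Sly and Sun carry out these steps for permissive pairwise models~\cite[Theorem~1]{DMSS}, using an interiority result from~\cite{DMS}.

The work closest to this paper is that of Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV}, to whom the use of the $\ell^{l/(l-1)}$ norm for variables of degree $l$ is due.
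For pairwise models on random regular bipartite graphs, they identify the exponent of the first moment with an induced matrix norm; see also~\cite{GSVY} and~\cite[Section~9.1]{GS}.
In~\cite{GSV} the entropy functional is derived first, and the norm is reached by comparing critical points.
Bounding a coefficient of a generating function by a value of that function is standard for LDPC codes~\cite{BM}.
Li, Liu and Yang~\cite{LLY} combine coefficient extraction with the $\ell^p$ substitution in an upper bound for the Potts model on bipartite graphs.

The contribution of this paper is a proof of Mori's theorem, for arbitrary nonzero nonnegative factors, in which the entropy maximization never appears.
It rests on three observations.
First, the ratio of multinomial coefficients in the first moment is, up to a polynomial factor, the maximum of a monomial on the $\ell^{l/(l-1)}$ ball.
Second, the $l$-th power of a largest term gives the matching lower bound, so nothing has to be rounded.
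Third, a polynomial is differentiable on the whole ball, so a maximizer with zero entries is no different from any other.
The proof consists of Section~\ref{sec:reg} and the short Appendices~\ref{apdx:bp} and~\ref{apdx:ann}.

\section{Factor graphs, types and H\"older's inequality}
Let $\mathcal{X}$ be an alphabet of finite size $q$, let $l,r\ge1$ be integers, and let $f:\mathcal{X}^r\to\mathbb{R}_{\ge0}$ be not identically zero.
No symmetry of $f$ is assumed.
The $(l,r)$-regular ensemble of size $N$ is defined when $M:=lN/r$ is an integer.
It has $N$ variable nodes with $l$ sockets each and $M$ factor nodes with $r$ ordered sockets each, and the two sets of sockets are joined by a uniformly random bijection.
The partition function is
\begin{equation*}
Z:=\sum_{\pmb{x}\in\mathcal{X}^N}\prod_{s=1}^M f(\pmb{x}_{\partial s}),
\end{equation*}
where $\pmb{x}_{\partial s}$ lists the values read at the sockets of factor node $s$.

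Vectors are indexed by $\mathcal{X}$.
Products and scalar powers of vectors are taken entrywise, while a vector exponent denotes the monomial $y^v:=\prod_x y(x)^{v(x)}$.
We put $0^0:=1$.
We write $U\preceq V$ if $U\le(N+1)^CV$ for a constant $C$ depending only on the ensemble and its factors, and $U\asymp V$ if $U\preceq V\preceq U$.
Two textbook facts are used.

A \textit{type} of size $N$ is a nonnegative integer vector $v$ with sum $N$, and the multinomial coefficient $\binom{N}{v}$ counts the words of type $v$.
Let $\Delta:=\{\rho\ge0:\sum_x\rho(x)\le1\}$.
The first fact~\cite[Section~11.1]{CT} is that there are at most $(N+1)^q$ types, and that
\begin{equation}\label{eq:type}
\binom{N}{v}\rho^v\le1\quad(\rho\in\Delta),\qquad
\binom{N}{v}\Big(\frac vN\Big)^v\ge\frac1{(N+1)^q}.
\end{equation}
In particular, $\binom{N}{v}^{-1}\asymp\max_{\rho\in\Delta}\rho^v$.

For the second fact, define
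\begin{equation*}
K_l:=\{\rho^{1-1/l}:\rho\in\Delta\}.
\end{equation*}
This set is compact and convex.
For $l\ge2$ it is the nonnegative part of the unit ball of $\ell^{l/(l-1)}$, and $K_1$ consists of the all-one vector $\pmb1$.
By H\"older's inequality and its equality case, for nonzero $b\ge0$ and $a\in K_l$,
\begin{equation}\label{eq:holder}
\langle a,b\rangle\le\|b\|_l,\quad\text{with equality iff } a=\Big(\frac{b}{\|b\|_l}\Big)^{l-1}.
\end{equation}
The last vector does belong to $K_l$, as $\rho=b^l/\|b\|_l^l$ shows.

\section{Annealed free energy of regular ensembles}\label{sec:reg}
The factor enters only through the homogeneous polynomial
\begin{equation*}
P(y):=\sum_{\pmb{x}\in\mathcal{X}^r}f(\pmb{x})\prod_{i=1}^r y(x_i).
\end{equation*}
Let $\Lambda:=\max_{a\in K_l}P(a)$, which is positive.

Fix an assignment of type $v$.
The values read at the $lN$ factor sockets form a uniformly random word of type $lv$.
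The total weight of all such words is the coefficient $c(v)$ of $y^{lv}$ in $P(y)^M$.
Therefore
\begin{equation*}
\mathbb{E}[Z]=\sum_v\binom{N}{v}\binom{lN}{lv}^{-1}c(v).
\end{equation*}
Applying~\eqref{eq:type} to $v$ and to $lv$ gives
\begin{equation*}
\binom{N}{v}\binom{lN}{lv}^{-1}\asymp\Big(\max_{\rho\in\Delta}\rho^v\Big)^{l-1}=\max_{a\in K_l}a^{lv}.
\end{equation*}
Since there are polynomially many types, it follows that
\begin{equation}\label{eq:maxmax}
\mathbb{E}[Z]\asymp\max_{a\in K_l}\max_v\,c(v)a^{lv}.
\end{equation}

Each $c(v)a^{lv}$ is one term of $P(a)^M$, and so is at most $\Lambda^M$.
Conversely, suppose that $r$ divides $N$, and take $a\in K_l$ with $P(a)=\Lambda$.
The monomials of $P(y)^{N/r}$ are indexed by types of size $N$, so one of its terms $\gamma y^v$ satisfies $\gamma a^v\succeq\Lambda^{N/r}$.
As $P^M=(P^{N/r})^l$, we have $c(v)a^{lv}\ge(\gamma a^v)^l\succeq\Lambda^M$.
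Thus~\eqref{eq:maxmax} yields
\begin{equation}\label{eq:norm}
\mathbb{E}[Z]\preceq\Lambda^M\ \text{ always},\qquad
\mathbb{E}[Z]\succeq\Lambda^M\ \text{ if } r\mid N.
\end{equation}

It remains to express $\Lambda$ by messages.
Write $a$ and $b$ for the messages $m_{v\to f}$ and $m_{f\to v}$ of~\cite{Mori}, and put
\begin{gather*}
Z_f:=P(a),\qquad Z_v:=\|b\|_l^l,\qquad Z_{fv}:=\langle a,b\rangle,\\
B(a,b):=\frac lr\log Z_f+\log Z_v-l\log Z_{fv}.
\end{gather*}
Let $\mathcal{S}$ be the set of pairs of nonzero nonnegative vectors which satisfy the BP equations
\begin{equation}\label{eq:bp}
a\propto b^{l-1},\qquad b\propto\nabla P(a)
\end{equation}
with positive constants of proportionality.
Here
\begin{equation*}
\nabla P(a)(x)=\sum_{i=1}^r\sum_{\pmb{x}:\,x_i=x}f(\pmb{x})\prod_{j\ne i}a(x_j).
\end{equation*}
Rescaling $a$ or $b$ affects neither $B$ nor~\eqref{eq:bp}, so the messages may be normalized in any way.
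The set $\mathcal{S}$ is also the set of stationary points of $B$, called saddle points in~\cite{Mori}.
Indeed, $\nabla B=0$ reads $a/Z_{fv}=b^{l-1}/Z_v$ and $b/Z_{fv}=\nabla P(a)/(rZ_f)$.
These are the equations~\eqref{eq:bp}, whose constants are forced by pairing with $b$ and with $a$, since $\langle a,\nabla P(a)\rangle=rP(a)$.

\begin{lemma}\label{lem:bp}
The maximum of $B$ on $\mathcal{S}$ exists and equals $\frac lr\log\Lambda$.
\end{lemma}
Appendix~\ref{apdx:bp} derives this from~\eqref{eq:holder}.

\begin{theorem}[Mori's formula]\label{thm:ann}
Let $l,r\ge1$, and let $f\ge0$ be not identically zero.
As $N\to\infty$ through the sizes with $\mathbb{E}[Z]>0$, which include all multiples of $r$,
\begin{multline*}
\frac1N\log\mathbb{E}[Z]
=\max_{(a,b)\in\mathcal{S}}\left\{\frac lr\log Z_f+\log Z_v-l\log Z_{fv}\right\}\\
+O\Big(\frac{\log N}{N}\Big).
\end{multline*}
\end{theorem}
For multiples of $r$, this is~\eqref{eq:norm} combined with Lemma~\ref{lem:bp}.
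The other sizes are treated in Appendix~\ref{apdx:ann}.

\begin{remark}
The condition $\mathbb{E}[Z]>0$, which is implicit in~\cite{Mori}, only discards the sizes at which the left-hand side is $-\infty$.
It holds at every size if $f(x,\dotsc,x)>0$ for some $x$, as is the case for LDPC codes.
It cannot be dropped in general.
If $l=r=q=2$ and $f$ is the indicator of $x_1\ne x_2$, then $Z$ counts the proper $2$-colorings of a union of cycles of total length $N$, and vanishes for odd $N$.
\end{remark}

\begin{remark}
Moments and magnetic fields are special cases.
As observed in~\cite{Mori}, the formula for $\mathbb{E}[Z^n]$, $n\in\mathbb{N}$, is Theorem~\ref{thm:ann} on the alphabet $\mathcal{X}^n$.
A field $h>0$ at every variable node is absorbed by replacing $f(\pmb{x})$ with $f(\pmb{x})\prod_ih(x_i)^{1/l}$.
If the messages of the new factor are written as $h^{-1/l}a$ and $h^{1/l}b$, the only changes are $a\propto hb^{l-1}$ and $Z_v=\sum_xh(x)b(x)^l$.
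\end{remark}

Irregular and Poisson ensembles are the subject of Appendix~\ref{apdx:irgpoi}.
The irregular case takes longer, because the share of sockets of each degree has to be controlled.

\section{Conclusion}
For a regular ensemble, the expected partition function is either zero or within a polynomial factor of $\Lambda^M$, where $\Lambda$ is the maximum of the factor polynomial on $K_l$.
Every BP fixed point gives a point of $K_l$, and every maximizer on $K_l$ gives a BP fixed point.
Mori's formula follows from these statements, with or without hard constraints.

\begin{thebibliography}{99}
\bibitem{MM}
M.~M\'ezard and A.~Montanari, \emph{Information, Physics, and Computation}. Oxford University Press, 2009.
\bibitem{YFW}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss, ``Constructing free-energy approximations and generalized belief propagation algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, 2005.
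\bibitem{Vontobel}
P.~O. Vontobel, ``Counting in graph covers: A combinatorial characterization of the Bethe entropy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013.
\bibitem{Mori}
R.~Mori, ``Connection between annealed free energy and belief propagation on random factor graph ensembles,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011, arXiv:1102.3132.
\bibitem{DMSS}
A.~Dembo, A.~Montanari, A.~Sly, and N.~Sun, ``The replica symmetric solution for Potts models on $d$-regular graphs,'' \emph{Commun. Math. Phys.}, vol.~327, 2014, arXiv:1207.5500.
\bibitem{DMS}
A.~Dembo, A.~Montanari, and N.~Sun, ``Factor models on locally tree-like graphs,'' \emph{Ann. Probab.}, vol.~41, no.~6, pp.~4162--4213, 2013.
\bibitem{GSV}
A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda, ``Inapproximability for antiferromagnetic spin systems in the tree non-uniqueness region,'' \emph{J. ACM}, vol.~62, no.~6, 2015, arXiv:1305.2902.
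\bibitem{GSVY}
A.~Galanis, D.~\v{S}tefankovi\v{c}, E.~Vigoda, and L.~Yang, ``Ferromagnetic Potts model: Refined \#BIS-hardness and related results,'' \emph{SIAM J. Comput.}, vol.~45, no.~6, 2016, arXiv:1311.4839.
\bibitem{GS}
A.~Galanis and D.~\v{S}tefankovi\v{c}, ``Low-temperature sampling via equilibrium disagreements,'' 2026, arXiv:2611.08416.
\bibitem{BM}
D.~Burshtein and G.~Miller, ``Asymptotic enumeration methods for analyzing LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~6, 2004.
\bibitem{LLY}
Z.~Li, S.~Liu, and K.~Yang, ``Counting anti-ferromagnetic Potts models on random regular bipartite graphs,'' 2026, arXiv:2606.21250.
\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{SV}
D.~Straszak and N.~K. Vishnoi, ``Belief propagation, Bethe approximation and polynomials,'' 2017, arXiv:1708.02581.
\end{thebibliography}

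\appendices
\section{Proof of Lemma~\ref{lem:bp}}\label{apdx:bp}
Let $(a,b)\in\mathcal{S}$, and rescale $a$ so that $a=(b/\|b\|_l)^{l-1}$.
Then $a\in K_l$ and $\langle a,b\rangle=\|b\|_l$.
The last two terms of $B$ cancel, and
\begin{equation}\label{eq:cancel}
B(a,b)=\frac lr\log P(a)\le\frac lr\log\Lambda.
\end{equation}

Conversely, let $a$ maximize $P$ on $K_l$, and put $b:=\nabla P(a)\ge0$.
This vector is nonzero because $\langle a,b\rangle=r\Lambda$.
Since $K_l$ is convex, the directional derivative $\langle a'-a,b\rangle$ is nonpositive for every $a'\in K_l$.
Thus $a$ maximizes $\langle\cdot,b\rangle$ on $K_l$, and~\eqref{eq:holder} gives $a=(b/\|b\|_l)^{l-1}$.
Hence $(a,b)\in\mathcal{S}$, and equality holds in~\eqref{eq:cancel}.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:ann}}\label{apdx:ann}
Write $A_N$ for $\mathbb{E}[Z]$ at size $N$, with $A_0:=1$.
By~\eqref{eq:norm} and Lemma~\ref{lem:bp}, it suffices to show that $A_N\succeq\Lambda^M$ whenever $A_N>0$.
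Let $N_0$ be the least size with $N_0\equiv N\pmod r$ and $A_{N_0}>0$.
It takes at most $r$ values as $N$ varies.
With probability $\binom{lN}{lN_0}^{-1}\ge(lN)^{-lN_0}$, the sockets of the first $N_0$ variable nodes are joined to those of the first $lN_0/r$ factor nodes.
Given this event, the graph is a disjoint union of independent samples of sizes $N_0$ and $N-N_0$.
Since $r$ divides $N-N_0$, \eqref{eq:norm} gives
\begin{equation*}
A_N\ge(lN)^{-lN_0}A_{N_0}A_{N-N_0}\succeq\Lambda^M.\tag*{$\square$}
\end{equation*}

\section{Extension to irregular and Poisson ensembles}\label{apdx:irgpoi}
This appendix proves the formulas given in~\cite{Mori} for the other two ensembles.
Theorem~\ref{thm:ann} does not depend on it.

\subsection{Irregular ensemble}
Let $i$ and $j$ range over finite sets of positive integers.
There are $N_i=L_iN$ variable nodes of degree $i$ and $M_j=\alpha_jN$ factor nodes of degree $j$, joined by a uniform bijection of sockets.
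Here $L_i$ and $\alpha_j$ are positive rationals with $\sum_iL_i=1$ and $l:=\sum_iiL_i=\sum_jj\alpha_j$.
A size $N$ is admissible if all $N_i$ and $M_j$ are integers.
Factor nodes of degree $j$ carry a factor $f_j\ge0$, not identically zero, with polynomial $P_j$.
Put
\begin{equation*}
n:=lN,\qquad\lambda_i:=\frac{iL_i}{l},\qquad Q:=\prod_jP_j^{\alpha_j/l}.
\end{equation*}
Then $Q$ is homogeneous of degree one, and $Q^n=\prod_jP_j^{M_j}$.
Let $\mathcal{S}$ be the set of pairs of nonzero nonnegative vectors with $Q(a)>0$ and
\begin{equation}\label{eq:irrbp}
a\propto\sum_i\lambda_i\frac{b^{i-1}}{\|b\|_i^i},\qquad b\propto\nabla\log Q(a).
\end{equation}
These are the stationary conditions of~\cite{Mori} with the auxiliary degree weights eliminated.
Define
\begin{equation*}
B(a,b):=\sum_j\alpha_j\log P_j(a)+\sum_iL_i\log\|b\|_i^i-l\log\langle a,b\rangle.
\end{equation*}

\begin{lemma}
For this ensemble, $\frac1N\log\mathbb{E}[Z]\to\max_{\mathcal{S}}B$ as $N\to\infty$ through the infinitely many sizes with $\mathbb{E}[Z]>0$.
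\end{lemma}

\begin{IEEEproof}
We use one ball $K_i$ for each degree.
This leads to a max-min problem for polynomials, in the spirit of~\cite{SV}.

\textit{Upper bound.}
Consider the assignments which have type $v_i$ on the nodes of degree $i$, and put $a_i:=(v_i/N_i)^{1-1/i}\in K_i$.
Label each variable socket by the degree and the value of its node.
The labels read at the factor sockets form a uniform word of type $w:=(iv_i)_i$.
The total weight of these words is the coefficient $c$ of $\prod_iy_i^{iv_i}$ in $Q(\sum_iy_i)^n$.
By~\eqref{eq:type}, the contribution to $\mathbb{E}[Z]$ is
\begin{equation*}
c\binom nw^{-1}\prod_i\binom{N_i}{v_i}\preceq c\prod_i(\lambda_ia_i)^{iv_i}\le\mathrm{e}^{ng(\pmb a,t)}
\end{equation*}
for every real vector $t=(t_i)_i$, where $\pmb a:=(a_i)_i$ and
\begin{equation*}
g(\pmb a,t):=\log Q\Big(\sum_i\lambda_i\mathrm{e}^{t_i}a_i\Big)-\sum_i\lambda_it_i.
\end{equation*}
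The last inequality bounds one term by the whole polynomial at $y_i=\lambda_i\mathrm{e}^{t_i}a_i$.
Hence $\mathbb{E}[Z]\preceq\mathrm{e}^{nW}$, where $W:=\sup_{\pmb a}\inf_tg$ and $\pmb a$ ranges over $\prod_iK_i$.
The choice $a_i=(\pmb1/q)^{1-1/i}\ge\pmb1/q$ and Jensen's inequality show that $W\ge\log Q(\pmb1/q)>-\infty$.

\textit{A fixed point with $B\ge lW$.}
For $\epsilon>0$, let $g_\epsilon:=g+\frac\epsilon2\sum_i\lambda_it_i^2$.
The function $\inf_tg_\epsilon$ is upper semicontinuous on $\prod_iK_i$, so it has a maximizer $\pmb a$, with value at least $W$.
Logarithms of sums of exponentials are convex, so $g$ is convex in $t$.
Therefore $g_\epsilon$ has a unique minimizer $t$, which is locally a smooth function of $\pmb a$ by the implicit function theorem.
Put
\begin{equation*}
a:=\sum_i\lambda_i\mathrm{e}^{t_i}a_i,\qquad b:=\nabla\log Q(a),
\end{equation*}
so that $\langle a,b\rangle=1$ by homogeneity.
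Since $\nabla_tg_\epsilon=0$, the gradient of $\min_tg_\epsilon$ in $a_i$ is $\lambda_i\mathrm{e}^{t_i}b$.
As in Appendix~\ref{apdx:bp}, $a_i$ then maximizes $\langle\cdot,b\rangle$ on $K_i$.
Now~\eqref{eq:holder} and $\nabla_tg_\epsilon=0$ give
\begin{equation}\label{eq:eps}
a_i=\Big(\frac b{\|b\|_i}\Big)^{i-1},\qquad\mathrm{e}^{t_i}\|b\|_i=1-\epsilon t_i.
\end{equation}
Averaging the second equation with weights $\lambda_i$ and using $\langle a,b\rangle=1$ gives $\sum_i\lambda_it_i=0$.
If $t_i$ is the largest entry and $t_{i'}$ the smallest, the same equation gives $\mathrm{e}^{t_i-t_{i'}}\le\|b\|_{i'}/\|b\|_i\le q$.
So all entries of $t$ lie in $[-\log q,\log q]$.

Take a limit point of $(\pmb a,t)$ as $\epsilon\to0$.
There $g\ge W$, so $Q(a)>0$, and by continuity~\eqref{eq:eps} holds with $\epsilon=0$.
Thus $\mathrm{e}^{t_i}=1/\|b\|_i$, which shows that $(a,b)\in\mathcal{S}$ and $B(a,b)=lg(\pmb a,t)\ge lW$.

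\textit{Lower bound.}
Take any $(a,b)\in\mathcal{S}$, scaled so that $\langle a,b\rangle=1$.
Constants may now depend on this pair.
Pairing with $b$ and with $a$ shows that both relations in~\eqref{eq:irrbp} are equalities.
Define the probability vectors
\begin{equation*}
\mu_j(\pmb x):=\frac{f_j(\pmb x)\prod_{s=1}^ja(x_s)}{P_j(a)},\qquad\nu_i:=\frac{b^i}{\|b\|_i^i}.
\end{equation*}
If factor nodes draw their values from the $\mu_j$ and variable nodes from the $\nu_i$, then by~\eqref{eq:irrbp} the mean type of the sockets is $n\,ab$ on both sides.

Fix one variable degree $d$, and let $N$ be $d$ times an admissible size.
Round each $M_j\mu_j$, and each $N_i\nu_i$ with $i\ne d$, to types $u_j$ and $v_i$ whose entries are multiples of $d$.
This can be done keeping the sums and the zero entries, and moving each entry by at most $d$.
Let $k$ be the type of the factor sockets determined by the $u_j$, and set
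\begin{equation*}
v_d:=\frac1d\Big(k-\sum_{i\ne d}iv_i\Big)=N_d\nu_d+O(1).
\end{equation*}
This integer vector has sum $N_d$ and vanishes wherever $b$ does, so it is a type for large $N$.
Keeping only these types, and using $\binom nk^{-1}\ge a^kb^k$ from~\eqref{eq:type}, we obtain
\begin{align*}
\mathbb{E}[Z]&\ge\binom nk^{-1}\prod_i\binom{N_i}{v_i}\prod_j\binom{M_j}{u_j}f_j^{u_j}\\
&\ge\mathrm{e}^{NB(a,b)}\prod_i\binom{N_i}{v_i}\nu_i^{v_i}\prod_j\binom{M_j}{u_j}\mu_j^{u_j}
\succeq\mathrm{e}^{NB(a,b)}.
\end{align*}
The last step follows from~\eqref{eq:type}.
Indeed, $v_i/N_i=\nu_i(1+O(1/N))$ entrywise, so $\nu_i^{v_i}$ is within a constant factor of $(v_i/N_i)^{v_i}$, and likewise for $u_j$.

The splitting argument of Appendix~\ref{apdx:ann}, with residues taken modulo $d$ times the least positive admissible size, extends this bound to all large $N$ with $\mathbb{E}[Z]>0$.
So the lower limit of $\frac1N\log\mathbb{E}[Z]$ is at least every value of $B$ on $\mathcal{S}$.
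By the first two steps, the upper limit is at most one of these values.
\end{IEEEproof}

\subsection{Poisson ensemble}
Let $\alpha>0$.
Each of $\lfloor\alpha N\rfloor$ factor nodes independently chooses a uniform $r$-tuple of distinct variable nodes, and $f$ and $P$ are as in Section~\ref{sec:reg}.
Let $\mathcal{S}$ consist of the pairs in which $a$ is a probability vector with $P(a)>0$ and
\begin{equation*}
a(x)\propto\mathrm{e}^{b(x)},\qquad b=\alpha\nabla\log P(a).
\end{equation*}
In~\cite{Mori}, $b$ is written as a scalar multiple of $m_{f\to v}$.

\begin{lemma}
For this ensemble,
\begin{multline*}
\lim_{N\to\infty}\frac1N\log\mathbb{E}[Z]\\
=\max_{(a,b)\in\mathcal{S}}\Big\{\alpha\log P(a)+\log\sum_x\mathrm{e}^{b(x)}-\langle a,b\rangle\Big\}.
\end{multline*}
\end{lemma}

\begin{IEEEproof}
For an assignment of type $v$, the factors are independent with mean $P(v/N)+O(1/N)$, uniformly in $v$.
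Let $\mathcal{H}$ be the Shannon entropy.
By~\eqref{eq:type} and uniform continuity, $\mathbb{E}[Z]^{1/N}$ tends to the maximum of $\mathrm{e}^{\mathcal{H}}P^\alpha$ over probability vectors.
So the limit in question is the maximum of $\Phi:=\mathcal{H}+\alpha\log P$.

Gibbs' inequality now replaces~\eqref{eq:holder}.
Among probability vectors $\rho$, the function $\mathcal{H}(\rho)+\langle\rho,b\rangle$ has maximum $\log\sum_x\mathrm{e}^{b(x)}$, attained only at $\rho(x)\propto\mathrm{e}^{b(x)}$.
Hence the expression in braces equals $\Phi(a)$ on $\mathcal{S}$.
Conversely, let $a$ maximize $\Phi$, and put $b:=\alpha\nabla\log P(a)$.
For any probability vector $\rho$, concavity of $\mathcal{H}$ gives, as $s\downarrow0$,
\begin{align*}
0&\ge\Phi(a+s(\rho-a))-\Phi(a)\\
&\ge s\big(\mathcal{H}(\rho)-\mathcal{H}(a)+\langle\rho-a,b\rangle\big)+o(s).
\end{align*}
Thus $a$ maximizes $\mathcal{H}+\langle\cdot,b\rangle$, and so $(a,b)\in\mathcal{S}$.
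\end{IEEEproof}

\end{document}
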